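# EXACT KERNELS FOR MINTY VARIATIONAL-LIKE INEQUALITIES IN INVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We ask whether the kernel of an invex vector optimization problem in $\mathbb R^n$ can be chosen so that the Minty variational-like inequality characterizes efficiency. For problems with bounded sections, we prove that it can if the data are semialgebraic, or if the problem is unconstrained and of class $C^{\max\{1,n-1\}}$. For every $n\ge3$ and $0<\alpha<1$, we construct an unconstrained problem of class $C^{n-2,\alpha}$, with three criteria and bounded sections, for which no kernel works.

## 1. Introduction

Giannessi [7] proved that the efficient solutions of a differentiable convex vector problem are exactly the solutions of a variational inequality of Minty type. Lee [9] extended this principle to nonsmooth convex problems, and Yang et al. [21] extended it to pseudoconvex ones.

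For invex problems, the difference $y-x$ is replaced by a kernel $\eta(y,x)$. Santos et al. [17] considered locally Lipschitz criteria and kernels with values in the Clarke tangent cone of the feasible set. They showed that efficient solutions solve the Minty variational-like inequality, whatever the kernel. The converse statements known to us impose further conditions on $\eta$. Yang and Yang [20] and Al-Homidan and Ansari [1] work with antisymmetry and Condition C of [11]; for weak efficiency, see [2, 17]. Such conditions restrict the problem itself: even the invex function $\log(1+x^2)$ has no antisymmetric kernel.

The kernel, however, is not part of the optimization problem. A problem usually has many kernels, and each produces its own Minty inequality. The existence of a common kernel was studied in [10, 16], and constructions of kernels in [14]. The following question does not seem to have been considered: *does every invex problem have a kernel for which the Minty solutions are precisely the efficient solutions?* We call such a kernel *exact*.

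We show that the answer is governed by a Morse–Sard phenomenon. Suppose that the feasible set $X\subset\mathbb R^n$ is closed and that the sections $\{x\in X:f(x)\le f(y)\}$ are bounded. An exact kernel then exists whenever the problem has a suitable stratification of class $C^{\max\{1,n-1\}}$. This covers criteria of that class on $\mathbb R^n$ or on a polyhedron, and all semialgebraic invex problems, smooth or not. For two criteria on $\mathbb R^n$, class $C^1$ is enough.

These hypotheses are sharp in the following sense. An exact kernel may fail to exist for three criteria of class $C^{n-2,\alpha}$ with $n\ge3$ and $0<\alpha<1$, for two locally Lipschitz criteria in the plane, and for semialgebraic criteria with unbounded sections. As in [17, Section 3], kernels are not required to be continuous or antisymmetric.

Section 2 collects the definitions. In Section 3, we determine all the solution sets that can be obtained by varying the kernel. In Section 4, we prove the existence theorems by means of a Morse–Sard theorem along a curve. Section 5 contains the counterexamples.

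## 2. Preliminaries

For $a,b\in\mathbb R^p$, the relations $a\le b$ and $a<b$ are understood componentwise, and $a\lneq b$ means that $a\le b$ and $a\ne b$. We put $\sigma(a)=a_1+\dots+a_p$.

Throughout, $X\subset\mathbb R^n$ is nonempty and closed, and $f=(f_1,\dots,f_p):\mathbb R^n\to\mathbb R^p$ is locally Lipschitz. We use Clarke's generalized gradient $\partial f_i(x)$ and generalized directional derivative
$$f_i^0(x,v)=\max\{\xi^Tv:\xi\in\partial f_i(x)\},\tag{2.1}$$
which is sublinear in $v$ and upper semicontinuous; see [4]. We write $f^0=(f_1^0,\dots,f_p^0)$. The Clarke tangent cone is $T_X(x)=\{v:d_X^0(x,v)=0\}$, where $d_X$ is the distance to $X$. If a locally Lipschitz function $\varphi$ has a local minimum over $X$ at $x$, then
$$\varphi^0(x,v)\ge0,\quad\forall v\in T_X(x).\tag{2.2}$$

Our problem is
$$\text{minimize } f(x)\quad\text{subject to }x\in X.\tag{P}$$
A point $y\in X$ is *efficient* if no $x\in X$ satisfies $f(x)\lneq f(y)$, and *weakly efficient* if no $x\in X$ satisfies $f(x)<f(y)$. Proper efficiency is meant in the sense of Geoffrion [6]. The *section* at $y$ is $L(y)=\{x\in X:f(x)\le f(y)\}$.

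Following [15, 17], a *kernel* of (P) is a map $\eta:X\times X\to\mathbb R^n$ such that
$$\eta(y,x)\in T_X(x),\qquad f^0(x,\eta(y,x))\le f(y)-f(x),\quad\forall x,y\in X.\tag{2.3}$$
The problem is *invex* if it has a kernel.

*Definition 2.1.* Let $k\ge1$. Problem (P) is *$C^k$-stratified* if $X$ is a countable union of $C^k$ submanifolds $S$ of $\mathbb R^n$ such that $f|_S$ is of class $C^k$ and, for every $x\in S$ and every $v$ tangent to $S$ at $x$,
$$v\in T_X(x),\qquad f^0(x,v)=D(f|_S)(x)v.\tag{2.4}$$

*Remark 2.2.* This property holds in the following cases.

(a) The map $f$ is of class $C^k$, and $X$ is $\mathbb R^n$ or a convex polyhedron. The strata are the relative interiors of the faces.

(b) The set $X$ and the map $f$ are semialgebraic, and $k$ is arbitrary. We use the projection formula of Bolte et al. [3]: for a locally Lipschitz semialgebraic $g$, there is a finite partition of $\mathbb R^n$ into semialgebraic $C^k$ manifolds $S$ such that $g|_S$ is $C^k$ and $\xi^Tv=D(g|_S)(x)v$ for all $x\in S$, $\xi\in\partial g(x)$ and $v$ tangent to $S$ at $x$. Apply it to $f_1,\dots,f_p$ and $d_X$, and take a common refinement compatible with $X$.

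## 3. Kernels and solutions of the Minty inequality

With each kernel $\eta$ we associate the following problem.

*Minty variational-like inequality (MVLI).* Find $y\in X$ such that
$$\bigl(\xi_1^T\eta(y,x),\dots,\xi_p^T\eta(y,x)\bigr)\notin\mathbb R^p_+\setminus\{0\},\quad\forall x\in X,\ \forall\xi_i\in\partial f_i(x).\tag{3.1}$$

In [17, (3.4)] the arguments of $\eta$ are printed in the opposite order. Our order is the one used in the proof of [17, Proposition 3.4], and it gives Giannessi's inequality when $\eta(y,x)=y-x$.

Let $M(\eta)$ be the solution set of MVLI. By (2.1), $y\notin M(\eta)$ if and only if $0\lneq f^0(x,\eta(y,x))$ for some $x\in X$.

*Definition 3.1.* A kernel $\eta$ is *exact* if $M(\eta)$ is the set of efficient solutions of (P). A *certificate* for $y\in X$ is a pair $(x,v)$, with $x\in X$ and $v\in T_X(x)$, such that
$$0\lneq f^0(x,v)\le f(y)-f(x).\tag{3.2}$$
We denote by $M_0$ the set of points of $X$ that have no certificate.

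Since (3.2) implies $f(x)\lneq f(y)$, every efficient solution belongs to $M_0$.

**Proposition 3.2.** *Let* (P) *be invex. A set $E\subset X$ equals $M(\eta)$ for some kernel $\eta$ if and only if $M_0\subset E$. In particular, an exact kernel exists if and only if every nonefficient point has a certificate.*

*Proof.* If $y\notin M(\eta)$, then $(x,\eta(y,x))$ is a certificate for some $x$. Thus $M_0\subset M(\eta)$.

Conversely, let $M_0\subset E$, and modify any kernel as follows. For $y\notin E$, choose a certificate $(x_y,v_y)$ and put $\eta(y,x_y)=v_y$. For $y\in E$ and $x\in L(y)$, put $\eta(y,x)=0$. Then (2.3) still holds, and $M(\eta)\subset E$. If $y\in E$ and $0\lneq f^0(x,\eta(y,x))$, then $x\in L(y)$ by (2.3). Hence $\eta(y,x)=0$, a contradiction. Therefore $M(\eta)=E$. $\square$

*Remark 3.3.* If $X=\mathbb R^n$ and $f$ is $C^1$, a kernel with $M(\eta)=M_0$ can be computed by linear programming. Among the vectors $v$ with $Df(x)v\le f(y)-f(x)$, first minimize the sum of the negative parts of the components of $Df(x)v$. Among the minimizers, let $\eta(y,x)$ maximize $\sigma(Df(x)v)$. If $x$ occurs in a certificate for $y$, the first optimal value is zero and the second is positive, so $y\notin M(\eta)$.

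**Proposition 3.4.** *Let $X=\mathbb R^n$ and let* (P) *be invex. If $y$ is not weakly efficient, then it has a certificate with $f^0(x,v)>0$.*

*Proof.* Take $z$ with $f(z)<f(y)$ and put $d=\eta(z,y)$, so that $f^0(y,d)<0$. For small $\tau>0$, the point $x=y+\tau d$ satisfies $f(x)<f(y)$ and, by upper semicontinuity, $f^0(x,d)<0$. Hence $f^0(x,-d)\ge-f^0(x,d)>0$. Take $v=-\varepsilon d$ with $\varepsilon>0$ small. $\square$

The difficulty therefore lies in the points that are weakly efficient but not efficient. For these, (3.2) forces some components of $f^0(x,v)$ to vanish exactly.

## 4. Existence of exact kernels

We first construct a decreasing curve in the image of $f$. We then show that its tangent vector can be lifted to $X$ at almost every point.

**Lemma 4.1.** *Let* (P) *be invex, and let $y$ be a nonefficient point with $L(y)$ bounded. Then there exist $\ell>0$ and a Lipschitz curve $\Gamma:[0,\ell]\to f(X)$ with nonincreasing components such that*
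$$\Gamma(0)=f(y),\qquad\sigma(\Gamma(t))=\sigma(f(y))-t.\tag{4.1}$$

*Proof.* The set $Y=f(L(y))$ is compact. Minimality in $Y$ refers to the order $\le$.

*Step 1. If $z\in Y$ is not minimal, there are points $z'\in Y$ with $z'\lneq z$ arbitrarily close to $z$.*

Suppose not, and let $F=X\cap f^{-1}(z)$, a compact set. For small $r>0$, the only points of $W=\{x\in X:d_F(x)\le r\}$ with $f(x)\le z$ are those of $F$. Let $x_j$ minimize
$$\varphi_j(x)=\sigma(f(x)-z)+j\sum_{i=1}^p\bigl((f_i(x)-z_i)^+\bigr)^2\tag{4.2}$$
over $W$. Since $\varphi_j(x_j)\le0$, every cluster point of $(x_j)$ satisfies $f\le z$ and so lies in $F$. Thus $f(x_j)\to z$, and $x_j$ is a local minimizer over $X$ for large $j$.

Choose $x^*\in X$ with $f(x^*)\lneq z$, and put $\lambda_i=1+2j(f_i(x_j)-z_i)^+$. By (2.2), the chain rule and (2.3),
$$0\le\sum_i\lambda_if_i^0(x_j,\eta(x^*,x_j))\le\sum_i\lambda_i\bigl(f_i(x^*)-f_i(x_j)\bigr)\le\sigma\bigl(f(x^*)-f(x_j)\bigr).\tag{4.3}$$
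The last inequality holds because $\lambda_i>1$ implies $f_i(x_j)>z_i\ge f_i(x^*)$. The right-hand side tends to $\sigma(f(x^*)-z)<0$, a contradiction.

*Step 2. The minimal points of $Y$ do not accumulate at $f(y)$.*

Otherwise, take minimal points $z^j\to f(y)$. Passing to a subsequence, we may assume that the nonempty set $\{i:z_i^j<f_i(y)\}$ does not depend on $j$. Then $z^1\lneq z^j$ for large $j$, which is impossible.

Since $\|f(y)-z\|_1=\sigma(f(y)-z)$ on $Y$, there is $\ell>0$ such that every minimal $z$ satisfies $\sigma(z)<\sigma(f(y))-\ell$.

*Step 3. Construction of the curve.*

Fix $\delta>0$. Put $z^0=f(y)$, and let $z^{j+1}$ minimize $\sigma$ over
$$\{z\in Y:z\le z^j,\ \sigma(z)\ge\sigma(z^j)-\delta\}.\tag{4.4}$$
The sequence decreases to a point $z^\infty\in Y$. If $z^\infty$ were not minimal, Step 1 would give $z'\lneq z^\infty$ belonging to (4.4) for large $j$. Then $\sigma(z^{j+1})\le\sigma(z')<\sigma(z^\infty)$, which is false. So $z^\infty$ is minimal, and $\sigma(z^j)<\sigma(f(y))-\ell$ for some $j$.

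Parametrize the polygonal line through $z^0,z^1,\dots$ on $[0,\ell]$ according to (4.1). It has nonincreasing components and, in the norm $\|\cdot\|_1$, it is $1$-Lipschitz and stays within $\delta$ of $Y$. Letting $\delta\to0$, we obtain $\Gamma$ from the Arzelà–Ascoli theorem. $\square$

The next lemma is a form of Morse's decomposition [13] with a parameter. Decompositions of this kind are due to Moreira [12]; we include the short proof of the version we need.

**Lemma 4.2.** *Let $U\subset\mathbb R^r\times\mathbb R^m$ be open, $A\subset U$, and $j\ge0$. There are countably many $C^1$ maps $\psi:V_\psi\to U$ and sets $A_\psi\subset V_\psi$ such that:*

(i) *$V_\psi$ is open in $\mathbb R^r\times\mathbb R^q$ for some $q\le m$, and $\psi(s,b)=(s,\tilde\psi(s,b))$;*

(ii) *$A=\bigcup_\psi\psi(A_\psi)$;*

(iii) *if $h\in C^j(U)$ vanishes on $A$ and $(s,b)\in A_\psi$, then $h(\psi(s,b'))=o(|b'-b|^j)$ as $b'\to b$.*

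*Proof.* Write the points of $U$ as $(s,w)$ and use induction on $m+j$. If $m=0$ or $j=0$, the identity map suffices.

Otherwise, let $A^0$ be the set of points of $A$ at which $D_wh=0$ for every $h\in C^j(U)$ vanishing on $A$. Apply the induction hypothesis to $A^0$ and $j-1$. For such an $h$, it gives $D_wh(\psi(s,b'))=o(|b'-b|^{j-1})$. Integration along the segment $[b,b']$ yields (iii).

Near a point of $A\setminus A^0$, the implicit function theorem places $A$ in the image of a $C^j$ map $\chi$ into $U$ that preserves $s$ and is defined on an open subset of $\mathbb R^r\times\mathbb R^{m-1}$. Apply the induction hypothesis to $\chi^{-1}(A)$ and $j$, and compose the resulting maps with $\chi$. Countably many such neighborhoods cover $A\setminus A^0$. $\square$

Sard's theorem [18] gives no information along $\Gamma$, whose image is a null set when $p\ge2$. We use the following substitute.

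**Proposition 4.3.** *Let $U\subset\mathbb R^d$ be open, let $F:U\to\mathbb R^p$ be of class $C^k$ with $k\ge1$, and let $\Gamma:[0,\ell]\to\mathbb R^p$ be Lipschitz. For almost every $t$, we have*
$$\Gamma'(t)\in\operatorname{range}DF(x)\tag{4.5}$$
*at every $x\in F^{-1}(\Gamma(t))$ with $\operatorname{rank}DF(x)\ge d-k$.*

*Proof.* It suffices to treat the points of a fixed rank $r$, with $d-k\le r<p$, in a neighborhood of one of them. After a permutation of the target coordinates and a $C^k$ change of variables,
$$F(s,w)=(s,g(s,w)),\qquad s\in\mathbb R^r,\quad w\in\mathbb R^m,\quad m=d-r\le k.\tag{4.6}$$
The points of rank $r$ form the set $A=\{D_wg=0\}$. Write $\Gamma(t)=(s(t),\gamma(t))$. At a point of $A$, (4.5) means that $\dot\gamma(t)=D_sg\,\dot s(t)$.

Apply Lemma 4.2 with $j=k-1$. Fix one map $\psi$ and put $G=g\circ\psi$. For $(s,b)\in A_\psi$, we have $D_sG(s,b)=D_sg(\psi(s,b))$ and $D_bG(s,b')=o(|b'-b|^{k-1})$. Passing from $(s,b)$ to $(s,b')$ and then to $(s',b')$, and using that $G$ is $C^1$, we obtain
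$$G(s',b')-G(s,b)=D_sG(s,b)(s'-s)+o(|s'-s|)+o(|b'-b|^k).\tag{4.7}$$

Let $R$ be the set of pairs $(t,b)$ such that $\Gamma$ is differentiable at $t$ and
$$(s(t),b)\in A_\psi,\qquad G(s(t),b)=\gamma(t),\qquad e:=\dot\gamma(t)-D_sG(s(t),b)\dot s(t)\ne0.\tag{4.8}$$
We must show that the projection of $R$ on the $t$-axis is null. As $(t',b')\to(t,b)$ in $R$, (4.7) gives $(t'-t)e=o(|t'-t|)+o(|b'-b|^k)$. Since $e\neq0$,
$$|t'-t|=o(|b'-b|^k).\tag{4.9}$$

Consequently, $R$ is a countable union of bounded pieces on each of which $|t'-t|\le|b'-b|^k$ for all pairs of points. Such a piece is the graph of a continuous function $t=\tau(b)$ on a bounded set $W\subset\mathbb R^q$, where $q\le k$.

Fix $\varepsilon>0$. Let $W_j$ consist of those $b\in W$ such that $|\tau(b')-\tau(b)|\le\varepsilon|b'-b|^k$ for all $b'\in W$ with $|b'-b|\le1/j$. By (4.9), the sets $W_j$ increase to $W$. We can cover $W$ by $Cj^q$ sets of diameter at most $1/j$, where $C$ depends only on $W$. Hence the outer measure of $\tau(W_j)$ is at most $C\varepsilon j^{q-k}\le C\varepsilon$. Lebesgue outer measure is continuous along increasing unions, so the same bound holds for $\tau(W)$. Since $\varepsilon$ is arbitrary, $\tau(W)$ is null. $\square$

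We can now prove the main existence result.

**Theorem 4.4.** *Let* (P) *be invex and $C^k$-stratified, with $k=\max\{1,n-1\}$. Then every nonefficient point $y$ with $L(y)$ bounded has a certificate. If all sections are bounded, then* (P) *has an exact kernel.*

*Proof.* Take $\Gamma$ from Lemma 4.1, and apply Proposition 4.3 in countably many charts covering the strata. Choose $t\in(0,\ell)$ outside all the exceptional sets, such that $\Gamma'(t)$ exists. Choose $x\in X$ with $f(x)=\Gamma(t)$, and let $S$ be a stratum containing $x$.

We check that $\operatorname{rank}D(f|_S)(x)\ge\dim S-k$. This is clear if $\dim S\le n-1$. If $\dim S=n$, take $x^*\in X$ with $f(x^*)=\Gamma(\ell)\lneq f(x)$. By (2.3) and (2.4), $Df(x)\eta(x^*,x)\lneq0$. So the rank is at least $1\ge n-k$.

By (4.5) and (2.4), there is $v\in T_X(x)$ with
$$f^0(x,v)=-\Gamma'(t).\tag{4.10}$$
This vector is nonnegative, and its components have sum $1$. If $f_i(x)=f_i(y)$, then $\Gamma_i$ is constant on $[0,t]$, so $\Gamma_i'(t)=0$. Hence $(x,\varepsilon v)$ is a certificate for small $\varepsilon>0$. The last assertion follows from Proposition 3.2. $\square$

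Combining this theorem with Remark 2.2 and Proposition 3.2 gives the following description.

**Corollary 4.5.** *Let* (P) *be invex with bounded sections. Assume that $X$ and $f$ are semialgebraic, or that $X$ is $\mathbb R^n$ or a convex polyhedron and $f$ is of class $C^{\max\{1,n-1\}}$. Then the sets $M(\eta)$ are precisely the subsets of $X$ that contain all efficient solutions.*

For two criteria, one derivative suffices in every dimension.

**Theorem 4.6.** *Let $X=\mathbb R^n$, $p=2$, and let $f$ be of class $C^1$. If* (P) *is invex with bounded sections, then it has an exact kernel.*

*Proof.* By Propositions 3.2 and 3.4, it suffices to find a certificate for a weakly efficient point $y$ that is not efficient. Lemma 4.1 gives $x,x^*$ with $f(x^*)\lneq f(x)\lneq f(y)$. By weak efficiency, after renumbering,
$$f_1(x^*)=f_1(x)=f_1(y),\qquad f_2(x^*)<f_2(x)<f_2(y).\tag{4.11}$$
For $d=\eta(x^*,x)$, we have $Df_1(x)d\le0$ and $Df_2(x)d<0$. If the first inequality were strict, then $f(x+\tau d)<f(y)$ for small $\tau>0$, which is impossible. Thus $(x,-\varepsilon d)$ is a certificate for small $\varepsilon>0$. $\square$

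## 5. Invex problems without exact kernels

We first show that the smoothness in Theorem 4.4 cannot be lowered. The construction rests on Whitney's idea of a function that is not constant on a connected set of critical points [19]. To obtain invexity, we need that function to be one coordinate of a map which is a local diffeomorphism off the critical set. Hölder conditions are understood locally.

**Lemma 5.1.** *Let $n\ge3$ and $0<\alpha<1$. There is a continuous proper map $H=(t,Z):\mathbb R^n\to\mathbb R\times\mathbb R^{n-1}$ such that, with $K=H^{-1}([0,1]\times\{0\})$:*

(i) *$t$ is of class $C^{n-2,\alpha}$, and the last component of $Z(x)$ is $x_n$;*

(ii) *$\nabla t=0$ on $K$, and $H(K)$ contains $(0,0)$ and $(1,0)$;*

(iii) *outside $K$, the map $H$ is $C^\infty$ and $DH$ is invertible.*

*Proof.* Write $x=(u,\zeta)\in\mathbb R\times\mathbb R^{n-1}$. Put $Q=[-1,1]^n$, $\kappa=n-2+\alpha$, and $\chi(\zeta)=\exp(-1/|\zeta|^2)$ with $\chi(0)=0$. Let $N=\nu^{n-1}$ and $\rho=1/(4\nu)$, where the integer $\nu$ is so large that
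$$N\rho^\kappa>1,\qquad2N\chi(\zeta)\le\chi(\zeta/\rho)\quad\text{for }\|\zeta\|_\infty\le2\rho.\tag{5.1}$$
This is possible because $\kappa<n-1$, and because $\chi(\zeta)\le\exp\bigl(-(1-\rho^2)/(4n\rho^2)\bigr)\chi(\zeta/\rho)$ in that range.

*Step 1. Aligning the cubes.*

Choose $N$ disjoint cubes $Q_i=S_i(Q)\subset\operatorname{int}Q$, where $S_i(x)=c_i+\rho x$ and the centers $c_i$ lie in the hyperplane $x_n=0$. Choose disjoint intervals $I_i=[u_i-\delta,u_i+\delta]\subset(-1/2,1/2)$ with $u_1<\dots<u_N$. Put
$$A_i(u,\zeta)=(u_i+\delta u,\rho\zeta),\qquad P_i=A_i(Q).\tag{5.2}$$

There is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^n$ that preserves $x_n$, equals the identity outside a compact subset of $\operatorname{int}Q$, and satisfies $\Phi\circ S_i=A_i$ on $Q$.

Indeed, the hyperplane $x_n=0$ has dimension at least two. Within it, the slices of the $Q_i$ can be shrunk, moved without collision, and stretched onto the slices of the $P_i$. The isotopy extension theorem [8, Chapter 8] extends this motion to an isotopy $\phi_\tau$, $0\le\tau\le1$, with $\phi_0$ the identity and with compact support in $(-1,1)^{n-1}$. Put $\Phi(x',x_n)=(\phi_{\tau(x_n)}(x'),x_n)$, where $\tau$ is a cutoff equal to $1$ on $[-\rho,\rho]$ and supported in $(-1,1)$.

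*Step 2. A function containing $N$ copies of a model.*

Let $a$ be smooth and nondecreasing, with $a(u)=0$ for $u\le-1/2$ and $a(u)=1$ for $u\ge1/2$. Let $\bar a:\mathbb R\to(1/3,2/3)$ be smooth with $\bar a'>0$. Define
$$b(u,\zeta)=(1-\chi(\zeta))a(u)+\chi(\zeta)\bar a(u),\qquad b_i=\frac{i-1+b\circ A_i^{-1}}N\quad(1\le i\le N),\tag{5.3}$$
and $b_0=b_{N+1}=b$. Then $0\le b\le1$, $\partial_ub>0$ for $\zeta\ne0$, and $\nabla b(u,0)=0$ for $|u|\ge1/2$.

Let $J_0=(-1,-1/2)$ and $J_N=(1/2,1)$. For $0<i<N$, let $J_i$ be the open gap between $I_i$ and $I_{i+1}$. We claim that
$$b_i\le b_{i+1}\quad\text{for }u\in J_i,\ \|\zeta\|_\infty\le2\rho,\ 0\le i\le N.\tag{5.4}$$
For $0<i<N$, we have $b_i\le i/N\le b_{i+1}$. For $i=0$, (5.1) gives $b\le2\chi(\zeta)/3\le\chi(\zeta/\rho)/(3N)\le b_1$. For $i=N$, the same estimate gives $1-b\le1-b_N$.

Let $\theta_i(u)$ be a smooth nondecreasing step from $0$ to $1$ whose derivative has compact support in $J_i$. Let $\omega(\zeta)\in[0,1]$ be a cutoff equal to $1$ for $\|\zeta\|_\infty\le\rho$ and supported in $\|\zeta\|_\infty<2\rho$. Put
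$$B=b+\omega\sum_{i=0}^N\theta_i\,(b_{i+1}-b_i).\tag{5.5}$$
At each point, $B$ is a convex combination of the $b_i$, so $0\le B\le1$. It equals $b_i$ on $P_i$, and it equals $b$ outside a compact subset of $\operatorname{int}Q$. Moreover,
$$\partial_uB>0\quad\text{if }\zeta\ne0,\qquad\nabla B(u,0)=0\quad\text{if }u\notin\textstyle\bigcup_iI_i.\tag{5.6}$$
The first assertion follows from (5.4). For the second, the functions $b_i$ that occur at such a point have zero gradient there, and $b_i=b_{i+1}=i/N$ on $J_i\times\{0\}$.

*Step 3. Iteration.*

Put $h=(b,\zeta)$, $h_1=(B,\zeta)\circ\Phi$, and $\Lambda=\operatorname{diag}(1/N,\rho,\dots,\rho)$. The smooth map $h_1-h$ has compact support in $\operatorname{int}Q$, and
$$h_1\circ S_i=\bigl((i-1)/N,0\bigr)+\Lambda h\quad\text{on }Q.\tag{5.7}$$
For a word $w=(i_1,\dots,i_j)$ of length $|w|=j\ge0$, write $S_w=S_{i_1}\circ\dots\circ S_{i_j}$ and $Q_w=S_w(Q)$. Define
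$$H_0=(t_0,Z)=h+\sum_w\Lambda^{|w|}(h_1-h)\circ S_w^{-1}.\tag{5.8}$$

Terms of equal length have disjoint supports, so the series converges uniformly. The last component of every term is zero, so the last component of $Z$ is $x_n$.

In the first component of the sum over $|w|=j$, the derivatives of order $r$ are $O((N\rho^r)^{-j})$. Interpolating between $r=n-2$ and $r=n-1$, we see that its $C^{n-2,\alpha}$ norm is $O((N\rho^\kappa)^{-j})$. By (5.1), the series for $t_0$ converges in $C^{n-2,\alpha}$.

Let $h_j$ be the expression (5.8) with the sum restricted to $|w|<j$. Induction with (5.7) shows that, on $Q_w$ with $|w|=j$,
$$h_j=(t_w,0)+\Lambda^jh\circ S_w^{-1},\qquad h_{j+1}=(t_w,0)+\Lambda^jh_1\circ S_w^{-1},\tag{5.9}$$
where $t_w$ is a constant with $0\le t_w\le1-N^{-j}$. In particular, $0\le t_0\le1$.

On the Cantor set $C=\bigcap_j\bigcup_{|w|=j}Q_w$, the first formula in (5.9) gives $Z=0$. It also gives $\nabla t_0=0$ there, because $N\rho>1$.

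Outside $C$, the series is locally finite and $H_0$ is smooth. For $x\notin C$, let $w$ be the longest word with $x\in Q_w$, or the empty word if $x\notin Q$. The value and derivative of $H_0$ at $x$ are given by the second formula in (5.9). The point $\Phi(S_w^{-1}x)$ lies in no $P_i$. By (5.6), there are two possibilities:

* this point lies on the axis $\zeta=0$, and then $Z(x)=0$ and $\nabla t_0(x)=0$;
* it lies off the axis, and then $Z(x)\ne0$ and $DH_0(x)$ is invertible.

Finally, put $t=t_0+a_\infty(u)$, where $a_\infty$ is smooth, vanishes on $[-1,1]$, has positive derivative elsewhere, and tends to $\pm\infty$ at $\pm\infty$. Then $H=(t,Z)$ is proper. For $|u|>1$, we have $H=(b+a_\infty,\zeta)$, which has invertible derivative and avoids $[0,1]\times\{0\}$. Thus $K=\{|u|\le1,\ Z=0\}$. Since $H(-1,0)=(0,0)$ and $H(1,0)=(1,0)$, all the assertions follow. $\square$

In the rest of this section, $\beta:\mathbb R\to[0,\infty)$ is a smooth convex function that vanishes exactly on $[0,1]$.

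**Theorem 5.2.** *Let $n\ge3$ and $0<\alpha<1$. There is an invex problem on $X=\mathbb R^n$ with bounded sections and three criteria, $f_1,f_2\in C^\infty$ and $f_3\in C^{n-2,\alpha}$, in which some nonefficient point solves MVLI for every kernel.*

*Proof.* Take $H$ and $K$ from Lemma 5.1, and put $q=\beta(t)+|Z|^2$. This function is continuous and coercive, vanishes exactly on $K$, and is smooth elsewhere.

Let $\psi_0$ be a smooth convex nondecreasing function that vanishes exactly on $(-\infty,0]$. Each function $\psi_0(q-1/j)$ is smooth, since it vanishes near $K$. Put $\psi(s)=\sum_j\varepsilon_j\psi_0(s-1/j)$. We choose $\varepsilon_j>0$ so that the $j$th terms of the series for $\psi$ and $\psi\circ q$ have $C^j$ norm at most $2^{-j}$ on the ball of radius $j$. Then both functions are $C^\infty$. Define
$$f_1=\psi\circ q,\qquad f_2=x_n,\qquad f_3=x_n+t.\tag{5.10}$$
The function $f_1$ is nonnegative and coercive, and it vanishes exactly on $K$. In particular, the sections are bounded.

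We have $f=c\circ H$, where $c$ has smooth convex components. Hence, for $x\notin K$, Craven's kernel [5]
$$\eta(y,x)=DH(x)^{-1}\bigl(H(y)-H(x)\bigr)\tag{5.11}$$
satisfies (2.3). For $x\in K$, we have $f_1(x)=f_2(x)=0$ and
$$Df(x)v=(0,v_n,v_n).\tag{5.12}$$
There we may take $\eta(y,x)=\min\{f_2(y)-f_2(x),\,f_3(y)-f_3(x)\}\,e_n$. Thus the problem is invex.

Choose $\bar y$ with $H(\bar y)=(1,0)$. Then $f(\bar y)=(0,0,1)$, and $\bar y$ is not efficient because $f$ also takes the value $(0,0,0)$. Suppose that $(x,v)$ is a certificate for $\bar y$. Then $f_1(x)=0$, so $x\in K$. The second component of (3.2) gives $v_n=0$. By (5.12), $Df(x)v=0$, a contradiction. Hence $\bar y\in M_0$, and Proposition 3.2 completes the proof. $\square$

Next, we show that Theorem 4.6 does not extend to locally Lipschitz criteria.

**Proposition 5.3.** *There is an invex problem on $\mathbb R^2$ with two locally Lipschitz criteria and bounded sections that has no exact kernel.*

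*Proof.* Let $(t_j)\subset[0,1]$ have every point of $[0,1]$ as a cluster point, and put $r_j=4^{-j}$. Let $\theta:\mathbb R\to[0,1]$ be smooth and supported in $(1/2,3/2)$, with $\theta(1)=1$. Choose smooth functions $\gamma_j\ge0$, supported in $(-1,1)$, such that
$$-1/j\le\gamma_j'\le1,\qquad\gamma_j'(0)=1,\qquad\|\gamma_j\|_\infty\|\theta'\|_\infty\le1/2.\tag{5.13}$$
Thus $\gamma_j$ rises steeply on a very short interval and descends slowly. Define
$$f_1(t,z)=\beta(t)+|z|+\sum_{j\ge1}r_j\,\gamma_j\Bigl(\frac{t-t_j}{r_j}\Bigr)\theta\Bigl(\frac{|z|}{r_j}\Bigr),\qquad f_2(t,z)=t.\tag{5.14}$$

The terms of the sum have disjoint supports. The function $f_1$ is locally Lipschitz, nonnegative and coercive, and it vanishes exactly on $K=[0,1]\times\{0\}$. For $z\ne0$, it is smooth and $|\partial_zf_1|\ge1/2$. Also $\nabla f_1(t_j,\pm r_j)=(1,\pm1)$.

The set $\partial f_1(x)$ is the convex hull of the limits of gradients taken off the line $z=0$ [4, Theorem 2.5.1]. Therefore
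$$(1,\pm1)\in\partial f_1(x)\subset[0,\infty)\times\mathbb R,\quad\forall x\in K.\tag{5.15}$$

For $x=(t,z)$ and $y=(t',z')$, put
$$\eta(y,x)=\begin{cases}Df(x)^{-1}(f(y)-f(x)),&z\ne0,\\(t'-t,0),&z=0,\ t\notin[0,1],\\(-|t'-t|,0),&x\in K.\end{cases}\tag{5.16}$$
This is a kernel. In the second case, we use that $f_1=\beta+|z|$ near $x$ and $f_1(y)\ge\beta(t')$. In the third, we use (5.15).

The point $(1,0)$ is not efficient. A certificate for it would have $x\in K$, $f_1^0(x,v)=0$ and $v_1>0$. But (5.15) gives $f_1^0(x,v)\ge v_1+|v_2|>0$. $\square$

Finally, boundedness of the sections cannot be omitted, even for analytic semialgebraic data.

*Example 5.4.* On $\mathbb R^2$, let
$$f_1(u,s)=\bigl(u+\sqrt{1+u^2}\bigr)s^2(s-1)^2,\qquad f_2(u,s)=s^2.\tag{5.17}$$
A kernel is $\eta((u',s'),(u,s))=(-c,s'-s)$, where $c\ge0$ is chosen large enough for each pair of points. Indeed, $\partial_uf_1>0$ if $s\notin\{0,1\}$, while $f_1$ is minimal and has zero gradient if $s\in\{0,1\}$.

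The points $x$ with $f(x)\lneq f(0,1)$ are exactly those with $s=0$, and $Df=0$ at all of them. Hence the nonefficient point $(0,1)$ has no certificate.

## 6. Conclusions

We studied how the Minty variational-like inequality depends on the kernel. For invex problems with bounded sections, the necessary condition of [17] becomes a characterization of efficiency after a suitable choice of kernel, provided that the problem is $C^{\max\{1,n-1\}}$-stratified. This includes all semialgebraic problems of that kind. For $n\ge3$ and three criteria, no class $C^{n-2,\alpha}$ with $\alpha<1$ suffices. We have not determined when an exact kernel can also be chosen continuous.
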